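# APPROXIMATION THRESHOLDS FOR THREE VERSIONS OF THE OPTIMAL NETWORK PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Optimal Network problem asks for a set of arcs, within a construction budget, that minimizes the sum of the shortest-path lengths between all pairs of the $n$ nodes. In 1978 Wong gave a heuristic with worst-case ratio 2 for the case of unit construction costs. We prove that this ratio is optimal unless P = NP. For every $\varepsilon>0$, ratio $2-\varepsilon$ is NP-hard, even on unweighted networks and even if the heuristic may exceed the budget by any constant factor.

We also treat the classical version in which an arc's construction cost equals its length and the budget is strict. Ratio $n^{1-\varepsilon}$ is NP-hard on complete metric networks. For points in the Euclidean plane, with coincident points allowed, the minimum spanning tree has ratio $O(n^{2/3})$ and ratio $n^{2/3-\varepsilon}$ is NP-hard.

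## 1. Introduction

This paper concerns how well one can choose a network whose purpose is to provide short routes between all of its nodes. We are given a connected undirected graph $G$ with $n$ nodes, a routing cost (or length) $c_{ij}\ge0$ and a construction cost $d_{ij}\ge 0$ for each arc, and a budget $B$. A *design* is a connected spanning subgraph $H$ of $G$. The optimal network problem is

$$\text{Minimize}\quad RC(H)=\sum_{(u,v)}\operatorname{dist}_H(u,v)\qquad\text{subject to}\quad\sum_{(i,j)\in H}d_{ij}\le B .$$

The sum runs over all ordered pairs of nodes, and distances are measured with the routing costs. Thus every required flow is one.

The model goes back to Scott's work on transportation networks [17]. Johnson, Lenstra and Rinnooy Kan [11] proved it NP-hard. Wong [19] showed that even a solution within a factor $n^{1-\varepsilon}$ of the optimum is NP-hard to find. His proof needs construction costs that are unrelated to routing costs, and so it leaves two basic questions open.

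The first concerns unit construction costs, where the budget limits the number of arcs. Here Wong showed that one shortest-path tree is always within a factor 2 of the optimum. This tree uses $n-1$ arcs, however large the budget is. He proposed adding further arcs by local improvement, and asked for an analysis of such procedures. Can the rest of the budget be used to obtain a better guarantee?

The second concerns the case $c_{ij}=d_{ij}$, which most of the early computational work addressed. Does this case admit a good heuristic, at least for points in the plane?

We answer both questions. The lower bounds below hold for every fixed $\varepsilon>0$ unless P = NP.

| Version | Attainable ratio | Unattainable ratio |
|---|---|---|
| All $d_{ij}=1$ | $2$ [19] | $2-\varepsilon$, even with a constant multiple of the budget (Theorem 1) |
| $c_{ij}=d_{ij}$, strict budget | $O(n)$ [19] | $n^{1-\varepsilon}$ (Theorem 2) |
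| $c_{ij}=d_{ij}$ Euclidean in the plane, strict budget | $O(n^{2/3})$ (Theorem 3) | $n^{2/3-\varepsilon}$ (Theorem 3) |

The next section reviews earlier work. The third section proves our main result, on unit construction costs. The fourth treats the case $c_{ij}=d_{ij}$, and the last discusses what remains open.

## 2. Previous Work on Heuristics and Their Accuracy

A heuristic has *ratio* $\rho$ if its routing cost is always at most $\rho$ times the optimum. Two heuristics will serve as our benchmarks.

**(SPT)** Find a node whose total distance to the other nodes is least, and return a shortest-path tree rooted there.

**(MST)** Return a spanning tree of least construction cost.

Wong [19] proved that SPT has routing cost at most $2RC(G)$, so it has ratio 2 when all $d_{ij}=1$. In the special case $B=n-1$, Wu, Lancia, Bafna, Chao, Ravi and Tang [21] obtained a polynomial-time approximation scheme. For general $B$ we know of no ratio below 2. The unweighted complete graph shows that comparison with $RC(G)$ cannot give one (see [10]), but this says nothing about comparison with the optimum.

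When $c_{ij}=d_{ij}$, each arc on the MST path from $u$ to $v$ has length at most $\operatorname{dist}_G(u,v)$. Hence MST has ratio at most $n-1$. Wong showed that two heuristics of Dionne and Florian [6] have linear worst-case ratios in the general model.

More is possible if the budget may be exceeded. For $C>1$, Khuller, Raghavachari and Young [13] construct a tree of length at most $C$ times that of the MST, which stretches distances from a given root by at most $1+2/(C-1)$. With the root of SPT, this gives ratio $2+4/(C-1)$ at cost $CB$. Wu, Chao and Tang [20] study such tradeoffs further.

We know of no earlier result excluding even an approximation scheme for any version in our table. Strong inapproximability is known for shortest-path trees in which prescribed clusters must be connected (D'Emidio et al. [3]). There the clusters are explicit constraints, whereas in Section 4 they must be enforced by the lengths themselves. In the rectilinear plane, Zhu [22] proves weak NP-completeness of the related problem of bounding both the length and the radius of a tree.

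Our proofs build on several earlier ideas.

- Labeling problems of large girth were constructed by Dinitz, Kortsarz and Raz [4], using random sampling, to prove hardness for spanners. Lemma 1 is a deterministic variant. Its first step is the usual degree reduction by expanders [5, 16].
- Lemma 2 is inspired by the nearly complete graphs of Alon, Moitra and Sudakov [1], whose edges split into large induced matchings.
- Section 4 uses paths avoiding forbidden pairs [7]. Lemma 3 is a close relative of the noncrossing path theorem of Kratochvíl, Lubiw and Nešetřil [14].

## 3. A Theorem on Networks with Unit Construction Costs

Call a network *unweighted* if all $c_{ij}=d_{ij}=1$.

**Theorem 1:** For every $\varepsilon\in(0,1)$ there is a constant $\Delta$ such that the following holds for every integer $C\ge1$. Given an unweighted network with $n$ nodes and diameter at most $\Delta$, and integers $B\in[n-1,3n]$ and $Z\ge n^2/\varepsilon$, it is NP-hard to distinguish these cases:

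(Yes) Some design with at most $B$ arcs has routing cost at most $Z$.

(No) Every design with at most $CB$ arcs has routing cost greater than $(2-\varepsilon)Z$.

We will attach a set of terminals, by paths of length $L$, to many copies of a hard labeling problem. Two terminals are at distance about $2L$ if the design joins them through a single copy, and at distance at least $4L$ otherwise. The difficulty is that every pair has a required flow, so a copy may join many pairs for which it was not intended. We will confine all such pairs to one small set.

A *unique game* is a bipartite multigraph with a permutation $\pi_e$ of $[q]=\{1,\dots,q\}$ on each edge $e=uv$, where $u$ is on the left. A labeling of the vertices *satisfies* $e$ if $\pi_e$ takes the label of $u$ to the label of $v$. The *value* is the largest fraction of edges that one labeling satisfies. We use two published facts.

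**(F1)** For every $s\in(0,1/3)$ there is $q\ge2$ such that it is NP-hard to distinguish unique games with $q$ labels and value at least $1/3$ from those with value at most $s$. This is the standard consequence of the 2-to-2 Games Theorem, completed by Khot, Minzer and Safra [12]. We do not need the recently announced proof of the full Unique Games Conjecture [15].

**(F2)** For every $\lambda>0$ there is $d$ such that one can construct, in polynomial time and on any number of vertices, a $d$-regular multigraph whose nontrivial normalized eigenvalues have absolute value at most $\lambda$. Loops are allowed. (Take powers of the expanders in [5].)

**Lemma 1:** For every $s\in(0,1/3)$ there is $q$ such that, for all $g$ and $D_0$, the following is NP-hard for some constant $D\ge D_0$. The input is a unique game with $q$ labels on a simple graph with $m$ vertices on each side, maximum degree at most $D$, and girth greater than $g$. One must distinguish the case where some labeling satisfies at least $Dm/8$ edges from the case where every labeling satisfies at most $sDm$ edges.

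**Proof:** Start with a game from (F1), and put $\lambda=\min(s/3,1/12)$. For distributions $p,p'$ on labels, let $\langle p,p'\rangle_e$ be the probability that independent samples from them satisfy $e$. If every vertex $v$ has a distribution $p_v$, the average of $\langle p_u,p_v\rangle_e$ over the edges is at most the value.

We first make the game regular. For each vertex $v$, place an expander from (F2) on the set of edges at $v$. The new game has a left and a right vertex for every old edge. For each old edge $e=uv$, each neighbor $e'$ of $e$ in the expander of $u$, and each neighbor $e''$ of $e$ in the expander of $v$, join the left vertex $e'$ to the right vertex $e''$ with permutation $\pi_e$. The new game is regular of degree $\chi=d^2$. Copying labels shows that its value is at least the old value.

Conversely, fix a labeling of the new game. Let $p_u$ be the distribution of labels on the new vertices belonging to $u$, and let $p_{u,e}$ be the distribution on the expander neighbors of $e$. Applying the eigenvalue bound to the indicator of each label shows that the average of $\|p_{u,e}-p_u\|_2^2$ over the edges $e$ at $u$ is at most $\lambda^2$. The satisfied fraction is the average of $\langle p_{u,e},p_{v,e}\rangle_e$. It therefore exceeds the average of $\langle p_u,p_v\rangle_e$ by at most $2\lambda$. So the value increases by at most $2\lambda$.

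Next we claim that, for large constants $r$ and then $y$, there is a simple bipartite graph $X$ on two copies of $[y]$ with these properties. Its edges are colored by $[\chi]$, its maximum degree is at most $2\chi r$, and its girth exceeds $g$. Moreover, for every color $i$ and all maps $f,f':[y]\to[q]$,

$$\Big|\#\{\text{edges } ab \text{ of color } i: f(a)=f'(b)\}-\tfrac ry\,\#\{(a,b):f(a)=f'(b)\}\Big|\le\lambda ry. \tag{1}$$

To see this, treat the pairs $(a,b)$ independently. Give each one color $i$ with probability $r/y$ for each $i$, and otherwise omit it. For fixed $i,f,f'$, the deviation in (1) exceeds $\lambda ry/2$ with probability at most $2e^{-\lambda^2ry/12}$. If $r\ge48\lambda^{-2}\ln q$, a union bound over the $\chi q^{2y}$ choices gives a failure probability tending to zero as $y$ grows.

Now delete all edges at vertices of degree above $2\chi r$, and one edge from each cycle of length at most $g$. The expected number deleted is at most $2\chi ry\,e^{-\chi r/3}+\sum_{j\le g}(\chi r)^j$, which is at most $\lambda ry/4$ for large $r$ and then large $y$. With probability at least $1/2$ we delete at most $\lambda ry/2$ edges. This proves the claim. The graph $X$ does not depend on the input.

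Finally, split the regular game into $\chi$ perfect matchings, one for each color. Replace each vertex $v$ by the vertices $(v,a)$, $a\in[y]$. For each edge $e=uv$ of color $i$ and each edge $ab$ of $X$ of that color, join $(u,a)$ to $(v,b)$ with permutation $\pi_e$. The projection to $X$ is injective on the edges at each vertex. So the result is simple, has girth greater than $g$, and has maximum degree at most $D=2\chi r$, which we may take to be at least $D_0$.

Given a labeling, let $p_v$ now be the distribution of labels on the vertices $(v,a)$. By (1), the number of satisfied edges is $Dm/2$ times a quantity within $\lambda$ of the average of $\langle p_u,p_v\rangle_e$. In the first case it can be made at least $(1/3-\lambda)Dm/2\ge Dm/8$. In the second it is at most $(s+3\lambda)Dm/2\le sDm$. □

The next lemma tells us how to attach copies of the game to the terminals.

**Lemma 2:** Fix positive integers $h$ and $L$. We are given disjoint sets $U,W$ of size $m$, a set of *demands* in $U\times W$, and an integer $M\ge L$. We are also given a set of *near pairs*, which are unordered pairs of distinct elements of $U\cup W$. No near pair is a demand, and each element lies in at most $h$ near pairs.

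In time polynomial in $m$ and $M$ we can construct a set $T$, a symmetric set $E\subseteq T\times T$ containing the diagonal, and maps $\phi_1,\dots,\phi_J:U\cup W\to T$ such that:

(a) $|E|\le|T|^2/L$.

(b) Every $\phi_j$ maps every near pair into $E$.

(c) $|T|$ divides $J$, and $J\le 2L|T|^2/M$.

(d) For every set $\mathcal D$ of at least $M$ demands, all but $2|T|^2/L$ pairs in $T\times T$ have the form $(\phi_j(x),\phi_j(x'))$ with $(x,x')\in\mathcal D$.

**Proof:** Choose a prime $p\ge\max(2m,2hL)$ and regard $U\cup W$ as a subset of $\mathbb F_p$. Split the near pairs greedily into matchings numbered $1,\dots,2h-1$, and let matching 0 be empty. Let $\kappa_i(x)$ be the smaller of $x$ and its partner in matching $i$, or $x$ itself if it has no partner. For $a,b\in\mathbb F_p^{2h}$ define

$$\psi_{a,b}(x)=\big(a_i+b_i\kappa_i(x)\big)_{0\le i<2h}.$$

Choose a prime $R\ge\max(p^{4h},M)$, and give the $p^{4h}$ pairs $(a,b)$ distinct indices $\iota(a,b)\in\mathbb F_R$. Both primes can be taken of polynomial size. Put $w=\lceil LR/M\rceil$. Then $\theta=w/R$ satisfies $L/M\le\theta\le\min(1,2L/M)$.

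Let $T=\mathbb F_p^{2h}\times\mathbb F_R$. Let $E$ consist of the pairs $((z,\sigma),(z',\sigma'))$ for which $z$ and $z'$ agree in some coordinate. For every $(a,b,\sigma,\sigma')$ with

$$\sigma+\iota(a,b)\,\sigma'\in\{0,\dots,w-1\}\pmod R, \tag{2}$$

include the map sending $x\in U$ to $(\psi_{a,b}(x),\sigma)$ and $x'\in W$ to $(\psi_{a,b}(x'),\sigma')$.

The density of $E$ is at most $2h/p$, which gives (a). The images of a pair in matching $i$ agree in coordinate $i$, which gives (b). We have $J=p^{4h}wR=\theta|T|^2$, which gives (c).

For (d), fix $z,z'$ differing in every coordinate. A demand $(x,x')$ has $\kappa_i(x)\ne\kappa_i(x')$ for all $i$, so exactly one $\psi_{a,b}$ sends it to $(z,z')$. This map has $b_0\neq0$ and is therefore injective. Consequently different demands determine different pairs $(a,b)$.

For uniformly random $(\sigma,\sigma')$, the events (2) for the members of $\mathcal D$ are thus pairwise independent, each with probability $\theta$. By Chebyshev's inequality, the probability that none occurs is at most $1/(\theta|\mathcal D|)\le1/L$. Adding the pairs in $E$ gives (d). □

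**Proof of Theorem 1:** Choose the constants in this order:

$$L=\lceil32/\varepsilon\rceil,\quad \Delta=6L,\quad K=2^{17}L,\quad \tau=24CKL,\quad s=\frac1{4KL\tau^2}.$$

Take a game $\Gamma$ from Lemma 1, with sides $U,W$, girth greater than $2L+3$, and $D\ge64qL^2$.

The demands are the pairs in $U\times W$ at distance exactly 3 in $\Gamma$. By the girth condition they correspond one-to-one to the paths with three edges. The near pairs are all other pairs of distinct vertices at distance less than $2L$. Apply Lemma 2 with $h=D^{2L}$ and $M=\lceil D^3m/2^{16}\rceil$. By (c),

$$D^3mJ\le K|T|^2. \tag{3}$$

*The network.* Put $N=DmJ$. The members of $T$ are nodes, called terminals. We add the following.

1. For each $j\le J$, a *copy* of the game. It has a node $(x,\alpha)_j$ for every vertex $x$ and label $\alpha$. For every edge $e=xx'$ and label $\alpha$, it has an arc, called a *link*, from $(x,\alpha)_j$ to $(x',\pi_e(\alpha))_j$.
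2. A path of $L$ arcs, called a *leg*, from each $(x,\alpha)_j$ to the terminal $\phi_j(x)$.
3. A root, joined to each terminal by a path of $2L$ arcs, called a *spoke*.
4. $N/|T|$ leaves at each terminal.

All legs and spokes have new interior nodes. The construction takes polynomial time. Even without the links, every node is within $3L$ of the root, so the diameter is at most $\Delta$.

The number of nodes other than leaves, and also the number of arcs on legs and spokes, is at most

$$1+2L|T|+2mqLJ\le5qLmJ\le N/L .$$

Thus $N\le n\le(1+1/L)N$. Set $B=3N$ and $Z=(2L+27)N^2$. These lie in the stated ranges.

*The Yes case.* Suppose a labeling satisfies at least $Dm/8$ edges. In the graph of satisfied edges, repeatedly delete vertices of degree below $D/32$. At least $Dm/16$ edges remain, and each is the middle edge of at least $(D/64)^2$ paths with three edges. So there is a set $\mathcal D$ of at least $M$ demands whose three edges are all satisfied.

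Build every arc that is not a link. In each copy, for each satisfied edge, build the one link that agrees with the labeling. This uses at most $N+N/L+DmJ\le B$ arcs.

By Lemma 2(d), all but a fraction $2/L$ of the ordered pairs of terminals are joined by two legs and three links. The others are within $4L$ through the root. So the average distance between leaves is at most $(2L+5)+(2/L)(2L)=2L+9$. There are at most $3N^2/L$ other ordered pairs of nodes, each at distance at most $6L$. The routing cost is at most $(2L+9)N^2+18N^2=Z$.

*The No case.* Suppose no labeling satisfies more than $sDm$ edges, and let $H$ be a design with at most $CB$ arcs. Say that copy $j$ *serves* a demand if $H$ contains a path of three links in that copy lying over the demand's path in $\Gamma$.

Consider terminals with $(t,t')\notin E$ that are joined in $H$ by a simple path of fewer than $4L$ arcs. Any two terminals are at least $2L$ apart, and each is $2L$ from the root. The path therefore contains neither the root nor a third terminal. It consists of a leg, fewer than $2L$ links in one copy $j$, and another leg.

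The links project to a walk in $\Gamma$ from some $x$ to some $x'$, where $\phi_j(x)=t$ and $\phi_j(x')=t'$. This walk never immediately reverses an edge, because the $\pi_e$ are permutations and the path is simple. We have $x\ne x'$, and by Lemma 2(b) they are not a near pair. Hence they form a demand. Since the girth exceeds $2L+3$, the walk is the demand's own path. So $\{t,t'\}$ is the image of a demand served by copy $j$.

We now count served demands. Let $F_j$ be the set of links of $H$ in copy $j$, and let $\deg(x,\alpha)$ be the degree of $(x,\alpha)_j$ in $F_j$. Call $x$ *heavy* if $\sum_\alpha\deg(x,\alpha)>\tau D$. There are at most $2|F_j|/(\tau D)$ heavy vertices. Hence at most $2D^2|F_j|/\tau$ demands have a middle edge touching a heavy vertex.

Give each other vertex $x$ an independent random label, choosing $\alpha$ with probability at least $\deg(x,\alpha)/(\tau D)$. Label the heavy vertices arbitrarily. If $e=xx'$ has no heavy end, the number of served demands with middle edge $e$ is at most

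$$\sum_\alpha\deg(x,\alpha)\deg(x',\pi_e(\alpha))\le\tau^2D^2\Pr[e\text{ is satisfied}].$$

These probabilities sum to at most $sDm$. Summing over the copies, and using $\sum_j|F_j|\le3CDmJ$ and (3), the total number of served demands is at most

$$\Big(\frac{6C}\tau+\tau^2s\Big)D^3mJ\le\frac{|T|^2}{2L}.$$

Each accounts for at most two ordered pairs of terminals. With Lemma 2(a), at least a fraction $1-2/L$ of the ordered pairs of terminals are therefore at distance at least $4L$. Counting their leaves gives

$$RC(H)\ge(4L-8)N^2=\Big(2-\frac{62}{2L+27}\Big)Z>(2-\varepsilon)Z. \qquad\square$$

**Corollary 1:** Fix $\varepsilon,\delta\in(0,1)$ and an integer $C\ge1$. Unless P = NP, no polynomial-time heuristic always achieves at most $2-\varepsilon$ times the optimum for budget $B$ in any of these settings:

(i) The network is unweighted, and the heuristic may spend $CB$.

(ii) The network is complete, its routing costs satisfy the triangle inequality, and the heuristic may spend $CB$. This holds both with all $d_{ij}=1$ and with $d_{ij}=c_{ij}$.

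(iii) The network is unweighted, $B\le n+n^\delta$, and the budget is strict.

**Proof:** Part (i) is immediate. For (ii), apply Theorem 1 with $\Delta C$ in place of $C$, and take the complete network with $c_{ij}=\operatorname{dist}_G(i,j)$. The Yes design is still available. Given a design of cost at most $CB$, replace each arc by a shortest path of $G$. This gives a design of $G$ with at most $\Delta CB$ arcs and no larger routing cost.

For (iii), apply Theorem 1 with a smaller $\varepsilon'$. Attach $y=\lceil(2n)^{1/\delta}\rceil$ leaves to every node and raise the budget by $yn$. The new budget exceeds the new number of nodes by at most $2n$, as required. Every design contains all the new arcs, and its routing cost lies between $(y+1)^2RC(H)$ and $(y+1)^2(RC(H)+2n^2)$, where $H$ is its old part. Since $Z\ge n^2/\varepsilon'$, the gap is at least $(2-\varepsilon')/(1+2\varepsilon')$. □

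## 4. Two Theorems on Networks Whose Construction Costs Are Lengths

We now take $c_{ij}=d_{ij}$ and enforce the budget strictly. A tight budget forces a design to connect each cluster of short arcs internally. We exploit this at several nested levels.

A *template* is a connected graph with two distinguished nodes, its *poles*, and with arcs colored red and black. The red arcs form a matching that misses the poles. A path between the poles is *clean* if it contains at most one end of each red arc. A spanning tree is *admissible* if it contains every red arc.

A clean path together with the red arcs is a forest, so it extends to an admissible tree. Conversely, in an admissible tree the path between the poles is either clean or contains a red arc.

**Lemma 3:** It is NP-hard to decide whether a template has a clean path. This holds for plane templates of maximum degree four whose poles have degree one and lie on the outer face.

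**Proof:** We reduce from square tiling, which is NP-complete [9, Problem GP13]. We are given a square board, with its side in unary, and a set of tiles with colored sides. We must choose a tile for each cell so that adjoining sides match.

Order the cells row by row, in alternating directions. Put a *junction* on the common side of each two consecutive cells. Put two more on the boundary of the board, at the first and last cells. For each two adjacent cells and each mismatching choice of tiles for them, draw a separate short red arc across their common side.

In each cell draw one black *wire* for each tile. It is a simple polygonal curve between the cell's two junctions. It passes through the ends of the red arcs belonging to that tile in that cell, and otherwise avoids red arcs. The wires can be drawn in general position with polynomially many segments.

Make each crossing of two wires a node. On its four half-wires, in cyclic order, insert nodes $a_i$ (nearer the crossing) and $b_i$ (farther from it), $i\in\mathbb Z_4$. Add the red arcs $a_ib_{i+1}$, one in each quadrant. The graph is now plane. A clean path can go straight through a crossing but cannot turn there.

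A clean path between the extreme junctions therefore follows one wire in each cell. Such a choice of wires is clean exactly when the tiles match. Finally, expand each junction into a black tree of maximum degree three, and attach the poles by pendant black arcs. This does not affect the existence of a clean path. □

Let $G$ be a connected graph with two poles and nonnegative integer arc weights less than $i$. An *$i$-expansion* of a template by $G$ is formed as follows. Subdivide the arcs of the template into paths in any way. In each black path give exactly one arc weight $i$. In each red path replace one arc by a copy of $G$, identifying its ends with the poles of the copy. Give all remaining arcs weight zero.

By Kruskal's algorithm, the minimum spanning trees of the expansion are exactly the unions of:

- all zero-weight arcs outside the copies;
- a minimum spanning tree of each copy;
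- the weight-$i$ arcs corresponding to the black arcs of an admissible tree.

Let $Q$ be a template from Lemma 3 with at most $f$ nodes and at most $f$ arcs. Let $Q^b$ be a chain of $b$ copies of $Q$, joined pole to pole. Let $G_0$ be a path of zero-weight arcs with its ends as poles. For $i\ge1$, let $G_i$ be an $i$-expansion of $Q^b$ by $G_{i-1}$. Write $a_i$ for the number of arcs of $G_i$ outside the copies of $G_{i-1}$.

**Lemma 4:** If $Q$ has no clean path, then the poles are at least $b^i$ arcs apart in every minimum spanning tree of $G_i$. If $Q$ has a clean path, then $G_i$ has a minimum spanning tree whose diameter $\delta_i$, counted in arcs, satisfies $\delta_i\le a_i+2f\delta_{i-1}$.

**Proof:** In the first case, the path between the poles of an admissible tree of $Q^b$ uses a red arc in each copy of $Q$. So the path in $G_i$ crosses at least $b$ copies of $G_{i-1}$ from pole to pole, and the bound follows by induction.

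In the second case, extend a clean path to an admissible tree in each copy of $Q$. Use the inductively chosen tree in each copy of $G_{i-1}$. A path in the resulting tree can enter copies of $G_{i-1}$ only within the copies of $Q$ that contain its two ends. It therefore enters at most $2f$ of them. □

**Theorem 2:** For every $\varepsilon\in(0,1)$, it is NP-hard to approximate the optimal network problem with $c_{ij}=d_{ij}$ and a strict budget within $n^{1-\varepsilon}$. This holds on complete networks whose lengths satisfy the triangle inequality and are positive integers bounded in terms of $\varepsilon$.

**Proof:** Put $k=\lceil3/\varepsilon\rceil$ and $b=48(3f^4)^k$. Let $G_0$ be a single arc, and form $G_k$ without subdividing any arcs. Then $a_i\le bf$, and induction gives $n\le2(bf)^k$ nodes.

Give an arc of weight $w$ length $k+1+w$, and give every nonadjacent pair length $2k+2$. All lengths lie within a factor two of each other, so the triangle inequality holds. Let $B$ be the length of a minimum spanning tree. The feasible designs are exactly the minimum spanning trees of $G_k$.

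If $Q$ has a clean path, Lemma 4 gives $\delta_k\le b(3f)^k$. The optimum is then at most $(2k+2)n^2b(3f)^k$.

Otherwise every feasible design contains a path of $b^k$ arcs. The pairs on that path alone contribute at least $(k+1)b^{3k}/3$. The ratio between the two cases is at least

$$\frac{b^{k-1}}{24(3f^3)^k}>2b^{k-3}f^k\ge n^{1-3/k}\ge n^{1-\varepsilon}.$$

For fixed $\varepsilon$ the construction takes polynomial time. □

In the *Euclidean problem* the nodes are rational points of the plane, not necessarily distinct. Every pair is a possible arc, and both of its costs equal its Euclidean length.

**Theorem 3:** For the Euclidean problem with a strict budget:

(a) MST has ratio $O(n^{2/3})$.

(b) For every $\varepsilon\in(0,2/3)$, approximation within $n^{2/3-\varepsilon}$ is NP-hard.

**Proof of (a):** Let $T$ be a minimum spanning tree. We first note that any $m$ arcs of $T$ lying in a disc of radius $\rho$ have total length $O(\rho\sqrt m)$. Indeed, cover the disc by at most $i$ squares of diameter $\ell=O(\rho/\sqrt i)$. By Kruskal's algorithm, the arcs of $T$ longer than $\ell$ remain a forest when all pairs at distance at most $\ell$ are contracted. So fewer than $i$ of our arcs are longer than $\ell$. The $i$th longest thus has length $O(\rho/\sqrt i)$, and we sum over $i$.

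Let $r$ be a node minimizing $\sum_v|rv|$, and write this sum as $n\mu$. We may assume $\mu>0$. Every design has routing cost at least $n^2\mu$.

Consider the path in $T$ from $r$ to $v$. Each of its arcs has length at most $|rv|$. At most $n\mu/\rho$ nodes are farther than $\rho$ from $r$, so at most $2n\mu/\rho$ arcs of the path touch such nodes. In particular, the arcs with an end beyond radius $n^{1/3}\mu$ contribute at most $2n^{2/3}|rv|$.

Group the other arcs by the least $j\ge0$ for which both ends are within $2^j\mu$ of $r$. Group $j$ has at most $4n/2^j$ arcs, so its length is $O(2^{j/2}\mu\sqrt n)$. Since $2^j\le2n^{1/3}$, the groups together contribute $O(n^{2/3}\mu)$. Therefore

$$RC(T)\le2n\sum_v\operatorname{dist}_T(r,v)=O(n^{2/3})\,n^2\mu .$$

**Proof of (b):** We use three published facts.

- A plane graph of maximum degree four can be drawn in polynomial time on a grid of polynomial size, with internally disjoint grid paths as arcs and with its embedding preserved [18].
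- Vertex cover is NP-complete on planar graphs of maximum degree three [8].
- Such a graph has a two-page embedding, computable in polynomial time [2]. That is, its vertices lie on a line, and its edges are noncrossing arches above or below the line.

From one instance of an NP-complete problem, construct both a template $Q$ as in Lemma 3 and a planar vertex cover instance with bound $K$. Their answers agree. Let $f\ge2$ bound both sizes and $K$. Fix $k=\lceil1/\varepsilon\rceil$, and put $b=\beta^2$, where $\beta$ is a power of $f$ to be chosen last. The exponents in $f^{O(1)}$ may depend on $k$, but not on $\beta$.

*Step 1: drawing $G_k$.* A *panel* of even side $S$ is a subgraph of the grid on $[0,S]^2$ that meets the boundary only at its poles, which are the midpoints of two opposite sides.

Draw $Q$ on a grid. Its poles have degree one and lie on the outer face. After refining the grid, we can therefore prolong their arcs to obtain a panel of side $f^{O(1)}$. Arrange $\beta^2$ such panels in $\beta$ rows, and join them in alternating directions by prolonging the pole arcs. This draws $Q^b$ as a panel of side $F\beta$, where $F=f^{O(1)}$.

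Let $G_0$ be the straight panel of side 2. Suppose $G_{i-1}$ is a panel of side $S_{i-1}$. Magnify the drawing of $Q^b$ by $3S_{i-1}$. On each red arc, replace the middle third of one magnified unit segment by a copy of $G_{i-1}$. These copies are disjoint and meet the rest of the drawing only at their poles.

We obtain $G_i$ as a panel with $S_i=3F\beta S_{i-1}$ and $a_i\le6(F\beta+1)^2S_{i-1}$. Thus $S:=S_k\le\beta^kf^{O(1)}$. By Lemma 4, in the Yes case $G_k$ has a minimum spanning tree of diameter at most $\beta^{k+1}f^{O(1)}$. In the No case its poles are at least $\beta^{2k}$ arcs apart in every minimum spanning tree.

*Step 2: a template whose red arcs lie outside.* Take a two-page embedding of the vertex cover instance. Make one *station* for each vertex, in order along the line. For each edge $uv$ below the line, add stations $u'$ and $v'$ among those immediately following $u$ and $v$, respectively.

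A station is a small black rectangle in the grid, entered at the middle of its left side and left at the middle of its right side. Join consecutive stations by black unit arcs. The poles $s,t$ are the two ends of this row. A black path from $s$ to $t$ chooses the upper or the lower side of each station. Mark one arc on the lower side of each vertex station as *priced*.

For an edge $uv$ above the line, join the upper sides of $u$ and $v$ by a red arc. For an edge $uv$ below the line, use three red arcs: between the upper sides of $u$ and $u'$, the lower sides of $u'$ and $v'$, and the upper sides of $v'$ and $v$. Use distinct ends. Ordering the extra stations and the ends according to the embedding makes the red arcs noncrossing arches above and below the row.

For either kind of edge, a clean path cannot take the upper sides of both $u$ and $v$. If it takes the lower side of at least one, the choices at $u'$ and $v'$ can be made without conflict. Hence there is a clean path with at most $K$ priced arcs exactly when there is a vertex cover of size at most $K$.

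We now put a copy of $G_k$ on each red arc, without enlarging the black row. Let the upper red ends have abscissas $0<x_1<\dots<x_p$. From the $j$th end, go up $p-j+1$ units, go right to abscissa $3S(x_p+j)$, and then go up to a common height. These paths are disjoint, and their ends are spaced $3S$ apart. Complete the arches on a grid of mesh $3S$, and insert the panels as in Step 1. Do the same below the row.

The result is a connected grid graph $G^*$ with $\nu\le\beta^{2k}f^{O(1)}$ nodes. It has at most $\beta^kf^{O(1)}$ arcs outside the panels. It is a $(k+1)$-expansion of our new template by $G_k$. Call its weights $w_0$, and let $W_0$ be their minimum spanning tree weight.

Define $w=(K+1)w_0$, increased by one on each priced arc, and put $W=(K+1)W_0+K$. A spanning tree has $w$-weight at most $W$ exactly when it is minimum for $w_0$ and contains at most $K$ priced arcs. Such a tree always exists, since the unpriced black arcs connect the template.

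In the Yes case, extend a clean path with at most $K$ priced arcs to an admissible tree, using only unpriced black arcs and the red arcs. In each panel use the tree of small diameter. We obtain a tree of weight at most $W$ and diameter at most $\beta^{k+1}f^{O(1)}$, in which $s$ and $t$ are at most $f^{O(1)}$ arcs apart.

In the No case, every tree of weight at most $W$ routes from $s$ to $t$ through a panel. This takes at least $\beta^{2k}$ arcs.

*Step 3: from the grid to points.* Put $\gamma=1/(10(W+\max_ew(e)+1))$. For each node $v$ of $G^*$ take the point $10v$. For each arc $e=uv$ take two more points, placed symmetrically on the segment from $10u$ to $10v$ and at distance $4+\gamma w(e)$ from each other. Call the middle piece of this segment a *gap*, and call the two outer pieces *stubs*. There are at most $5\nu$ points.

The stubs have lengths in $[2.95,3]$ and form $\nu$ disjoint stars. Every pair that is not a stub is at distance at least 4. Every pair in different stars, other than a gap, is at distance at least 7.

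Let $B_0$ be the total length of the stubs plus $4(\nu-1)$, and set $B=B_0+\gamma W<B_0+1$. A design that omits $j\ge1$ stubs needs at least $\nu-1+j$ other arcs, so its length is at least $B_0+j>B$. A feasible design therefore contains every stub. It can then afford only $\nu-1$ further arcs, all of them gaps.

So the feasible designs correspond exactly to the spanning trees of $G^*$ of weight at most $W$. The distance from $10u$ to $10v$ in such a design is ten times the number of arcs between $u$ and $v$ in the tree.

*Step 4: the gap in routing cost.* Add $\beta^{3k}$ coincident points at $10s$, and as many at $10t$. Now $n\le\beta^{3k}f^{O(1)}$. The new points can be attached at no cost. Conversely, identifying coincident points in a design increases neither its length nor any distance.

In the Yes case, pairs of new points contribute at most $\beta^{6k}f^{O(1)}$. There are at most $10\nu n$ other ordered pairs, each at distance at most $\beta^{k+1}f^{O(1)}$. The optimum is thus at most $\beta^{6k+1}f^{O(1)}$.

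In the No case, the pairs between the two groups of new points contribute at least $\beta^{6k}\beta^{2k}$. The ratio between the cases is at least $\beta^{2k-1}/f^{O(1)}$, whereas

$$n^{2/3-\varepsilon}\le\beta^{2k-3k\varepsilon}f^{O(1)}\le\beta^{2k-3}f^{O(1)} .$$

Taking $\beta$ to be a sufficiently large fixed power of $f$ completes a polynomial-time reduction. □

## 5. Conclusions

For unit construction costs, Theorem 1 settles the worst-case question raised by Wong's heuristic. Unless P = NP, no polynomial-time method of adding or exchanging arcs lowers its constant 2. The change from the tree case is abrupt. There is an approximation scheme for $B=n-1$, while the threshold is already 2 for $B\le n+n^\delta$.

When construction costs are lengths, Theorems 2 and 3 show that the minimum spanning tree attains the best possible exponent, both in general networks and in the plane. These two lower bounds depend on the strict budget. If a heuristic may spend $CB$ for a constant $C>1$, the best ratio in general networks lies between 2 and $2+4/(C-1)$, by Corollary 1 and [13]. It therefore tends to 2 as $C$ grows.

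We have not determined the exact ratio for a given $C$ in this last setting. For unit construction costs, it remains to locate the transition between $B=n-1$ and $B=n+n^\delta$, and to find how large a budget increase is needed to get below 2. Our hard instances are highly structured, so the results do not conflict with the good average performance reported for practical heuristics [6].

## REFERENCES

[1] Alon, N., Moitra, A., and Sudakov, B., "Nearly Complete Graphs Decomposable into Large Induced Matchings and Their Applications," J. Eur. Math. Soc., Vol. 15, 2013.

[2] Bekos, M. A., Gronemann, M., and Raftopoulou, C. N., "Two-Page Book Embeddings of 4-Planar Graphs," Algorithmica, Vol. 75, 2016.

[3] D'Emidio, M., Forlizzi, L., Frigioni, D., Leucci, S., and Proietti, G., "Hardness, Approximability, and Fixed-Parameter Tractability of the Clustered Shortest-Path Tree Problem," arXiv:1801.10416, 2018.

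[4] Dinitz, M., Kortsarz, G., and Raz, R., "Label Cover Instances with Large Girth and the Hardness of Approximating Basic k-Spanner," arXiv:1203.0224, 2012.

[5] Dinur, I., "The PCP Theorem by Gap Amplification," J. ACM, Vol. 54, 2007.

[6] Dionne, R., and Florian, M., "Exact and Approximate Algorithms for Optimal Network Design," Networks, Vol. 9, 1979.

[7] Gabow, H. N., Maheshwari, S. N., and Osterweil, L. J., "On Two Problems in the Generation of Program Test Paths," IEEE Trans. Software Eng., Vol. 2, 1976.

[8] Garey, M. R., and Johnson, D. S., "The Rectilinear Steiner Tree Problem Is NP-Complete," SIAM J. Appl. Math., Vol. 32, 1977.

[9] Garey, M. R., and Johnson, D. S., Computers and Intractability, Freeman, San Francisco, 1979.

[10] Hochuli, A., Holzer, S., and Wattenhofer, R., "Distributed Approximation of Minimum Routing Cost Trees," arXiv:1406.1244, 2014.

[11] Johnson, D. S., Lenstra, J. K., and Rinnooy Kan, A. H. G., "The Complexity of the Network Design Problem," Networks, Vol. 8, 1978.

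[12] Khot, S., Minzer, D., and Safra, M., "Pseudorandom Sets in Grassmann Graph Have Near-Perfect Expansion," Ann. of Math., Vol. 198, 2023.

[13] Khuller, S., Raghavachari, B., and Young, N., "Balancing Minimum Spanning Trees and Shortest-Path Trees," Algorithmica, Vol. 14, 1995.

[14] Kratochvíl, J., Lubiw, A., and Nešetřil, J., "Noncrossing Subgraphs in Topological Layouts," SIAM J. Discrete Math., Vol. 4, 1991.

[15] OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, 2026.

[16] Reingold, O., Vadhan, S., and Wigderson, A., "Entropy Waves, the Zig-Zag Graph Product, and New Constant-Degree Expanders," Ann. of Math., Vol. 155, 2002.

[17] Scott, A. J., "The Optimal Network Problem: Some Computational Procedures," Trans. Res., Vol. 3, 1969.

[18] Tamassia, R., "On Embedding a Graph in the Grid with the Minimum Number of Bends," SIAM J. Comput., Vol. 16, 1987.

[19] Wong, R. T., "Worst-Case Analysis of Network Design Problem Heuristics," Working Paper OR 085-78, M.I.T. Operations Research Center, 1978.

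[20] Wu, B. Y., Chao, K.-M., and Tang, C. Y., "Light Graphs with Small Routing Cost," Networks, Vol. 39, 2002.

[21] Wu, B. Y., Lancia, G., Bafna, V., Chao, K.-M., Ravi, R., and Tang, C. Y., "A Polynomial-Time Approximation Scheme for Minimum Routing Cost Spanning Trees," SIAM J. Comput., Vol. 29, 1999.

[22] Zhu, K., "Provably Good Prim-Dijkstra Revisited: New Theory and a Practical Algorithm for a Classical VLSI Routing Problem with LLMs," arXiv:2607.17005, 2026.
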